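# Choosing the Exponent Last: Labels and Coresets for $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Row sampling makes regression feasible when labels are expensive or data sets are large. For a fixed $\ell_p$ loss, the number of rows needed does not depend on the number $n$ of data points, but the choice of rows depends on $p$. What does it cost to select the rows first and the exponent afterwards? We determine this cost in dimension $d$, up to factors polylogarithmic in $d/\varepsilon$. Active regression with an exponent $p\in[1,2]$ that is revealed after labeling has label complexity $\tilde\Theta(d/\varepsilon^2+d\sqrt{\log n}/\varepsilon^{3/2})$. Moreover, one weighted set of $\tilde O(d^{\max(1,P/2)}\sqrt{\log n}/\varepsilon^2)$ rows preserves the loss of every model for every $p\in[1,P]$, and the dependence on $d$ and $n$ is optimal. Both upper bounds follow from a new inequality that limits how fast the Lewis basis of a matrix can move as $p$ varies.

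## 1 Introduction

Linear regression under the $\ell_p$ loss ranges from least absolute deviations at $p=1$, through least squares, to fits that emphasize the largest residuals. It can be solved from few observations. For every fixed $p$, a sample whose size depends only on the dimension and the accuracy yields a nearly optimal model, and the sample can be chosen before any label is seen [9, 18].

The right value of $p$, however, is a property of the labels. Heavy-tailed residuals call for a small exponent, and light-tailed residuals for a larger one. An experimenter who follows the existing theory must make this choice before collecting the evidence for it. A similar problem arises when a labeled data set is compressed and $p$ is later treated as a parameter to be fitted.

To our knowledge, the cost of postponing the choice has remained undetermined. The best coresets that serve all $p\in[1,2]$ pay a factor of at least $\log n$, and so does running an active learner on a fine grid of exponents. We know of no earlier lower bound showing that any dependence on $n$ is needed. How many labels, and how many rows, does a whole interval of exponents require?

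**Our contributions.** With $\tilde O$ and $\tilde\Theta$ hiding only powers of $\log(d/\varepsilon)$, we

1. prove that the Lewis bases of any $n\times d$ matrix lie on a curve of energy at most $\frac d2\log\frac nd$,
2. show that the label complexity of active regression with an unknown $p\in[1,2]$ is $\tilde\Theta(d/\varepsilon^2+d\sqrt{\log n}/\varepsilon^{3/2})$, and
3. construct regression coresets for all $p\in[1,P]$ with an overhead of $\sqrt{\log n}$, and prove that this overhead is necessary.

## 2 Background and Related Work

**$\ell_p$ regression.** Given $A\in\mathbb R^{n\times d}$ with rows $a_i$ and labels $b\in\mathbb R^n$, the task is to minimize $\|Ax-b\|_p$. In the upper bounds we assume without loss of generality that $n\ge2$ and that $A$ has rank $d$ and no zero row. Logarithms are natural. The letters $C,c$ denote positive constants that may change between occurrences and depend at most on the largest exponent $P$.

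**Lewis weights.** For each $p\ge1$ there is a unique positive vector $w=w(p)$ that equals the diagonal of the orthogonal projection onto the column space of $W^{1/2-1/p}A$, where $W=\operatorname{diag}(w)$. It can be approximated in polynomial time [9]. A *Lewis basis* is a matrix $U\in\mathbb R^{n\times d}$ whose columns are an orthonormal basis of this space. Its rows are $U_i=\sqrt{w_i}\,u_i$ with unit vectors $u_i$, so
$$\sum_i w_iu_iu_i^\top=I,\qquad \sum_i w_i=d. \tag{1}$$
The vectors $Ax$ are exactly the vectors $(w_i^{1/p}\langle u_i,z\rangle)_i$ with $z\in\mathbb R^d$. In these coordinates the unit ball of the loss is
$$B_p=\Big\{z:\sum_iw_i|\langle u_i,z\rangle|^p\le1\Big\}.$$
Every $z\in B_p$ has $\|z\|_2\le R_p:=d^{\max(0,1/2-1/p)}$. For $p\le2$ this holds because (1) gives $\|z\|_2^2\le\|z\|_2^{2-p}$. For $p>2$ it follows from Hölder's inequality.

**A fixed exponent.** An active learner sees $A$ and pays for each entry of $b$ that it reads. A $(1+\varepsilon)$-approximation costs $\tilde\Theta(d/\varepsilon^2)$ labels for $p=1$ [6, 19], $\tilde\Theta(d/\varepsilon)$ for fixed $p\in(1,2)$ [18], and $\Theta(d/\varepsilon)$ for $p=2$ [7]. Coresets, which preserve the loss of every model, exist with $\tilde O(d^{\max(1,p/2)}/\varepsilon^2)$ rows [4, 9, 16].

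**Several objectives.** Bachem, Lucic and Lattanzi [2] introduced one-shot coresets for clustering with all powers in an interval. They sample according to the sum of the sensitivities over a grid of $O(\log n)$ exponents. Related constructions exist for $p$-generalized probit regression [11] and ordered clustering [5]. Huang et al. [14] sample by the largest Lewis weight over several matrices, with $p$ fixed.

The strongest earlier bound that we know for our coreset problem follows from Jambulapati et al. [15, Corollary 1.6]. They preserve the Huber loss of every model with $O(d\varepsilon^{-2}\log n\,\log^3(d\varepsilon^{-1}\log n))$ rows. For $1<p<2$, the function $|t|^p$ is a positive mixture of rescaled Huber losses, so their coreset serves all $p\in[1,2]$.

**Tools.** We use symmetrization, Dudley's entropy bound and Gaussian concentration as in [16], together with three further results.

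- *Dual Sudakov inequality* [16]. For any norm on $\mathbb R^d$ and a standard Gaussian vector $g$, a Euclidean ball of radius $\rho$ can be covered by $\exp(C(\rho\,\mathbb E\|g\|/t)^2)$ sets of diameter at most $t$ in that norm.
- *Gaussian correlation inequality* [21]. The standard Gaussian measure $\gamma$ satisfies $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for closed symmetric convex sets.
- *Uniform convexity* [3]. For $1\le p\le2$, we have $\|u+v\|_p^2+\|u-v\|_p^2\ge2\|u\|_p^2+2(p-1)\|v\|_p^2$.

## 3 The Path of Lewis Bases

Changing $p$ by $1/\log n$ can move a constant fraction of the Lewis weight to other rows. We show that this cannot happen throughout an interval. Any motion of the Lewis basis lowers the entropy of the weights, and only $d\log(n/d)$ entropy is available.

### 3.1 An energy inequality

**Theorem 1.** *There is a smooth family of Lewis bases $U(p)$ of $A$, for $p\ge1$, such that*
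$$\int_1^\infty p\,\|U'(p)\|_F^2\,dp\le\frac d2\log\frac nd .$$

By Cauchy–Schwarz, the curve has length $O(\sqrt{d\log n})$ on $[1,P]$. For $d=1$ the weights are proportional to $|a_i|^p$ and form an exponential family. Square-root savings for such scalar families are known from cooling schedules [22] and all-$L_p$ facility location [13]. For $d>1$ the weights are defined only implicitly. We differentiate them using the Jacobian of the leverage scores, as in [17].

*Proof of Theorem 1.* For $y\in\mathbb R^n$, let $\Pi(y)$ be the orthogonal projection onto the column space of $\operatorname{diag}(e^{y/2})A$, and let $\sigma(y)$ be its diagonal. Along a curve $y$, with $Y=\operatorname{diag}(\dot y)$, differentiating the formula for a projection gives
$$\dot\Pi=\tfrac12(Y\Pi+\Pi Y)-\Pi Y\Pi. \tag{2}$$
The Jacobian of $\sigma$ is therefore $J=\operatorname{diag}(\sigma)-\Pi\circ\Pi$, where $\circ$ is the entrywise product. This is the graph Laplacian with edge weights $\Pi_{ij}^2$, and $\Pi\circ\Pi\succeq0$. Hence $0\preceq J\preceq\operatorname{diag}(\sigma)$.

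Put $t=1-2/p<1$ and $h=\log w$. The Lewis weights solve $h-\log\sigma(th)=0$. At the solution, the derivative of the left side in $h$ is $I-tW^{-1}J$. It is invertible because the eigenvalues of $W^{-1}J$ lie in $[0,1]$. By the implicit function theorem and uniqueness, $w$ is smooth in $t$. From now on $y=th$, and dots denote derivatives in $t$.

Start from any Lewis basis at $p=1$ and solve $\dot U=\dot\Pi U$. Since $\Pi\dot\Pi=\dot\Pi(I-\Pi)$, the matrix $V=(I-\Pi)U$ satisfies $\dot V=-\dot\Pi V$ and so stays zero. Since $\Pi\dot\Pi\Pi=0$, the matrix $U^\top U$ stays equal to $I$. Thus $U$ is always a Lewis basis.

By (2), $\dot U=\frac12(I-\Pi)YU$. Therefore
$$\mathcal E:=4\|\dot U\|_F^2=\operatorname{tr}(Y^2\Pi)-\operatorname{tr}(Y\Pi Y\Pi)=\dot y^\top J\dot y=\langle\dot y,\dot w\rangle .$$
Let $H=\sum_iw_i\log w_i$. We have $\dot y_i=h_i+t\dot w_i/w_i$ and $\sum_i\dot w_i=0$, so
$$\mathcal E=\dot H+t\sum_i\dot w_i^2/w_i .$$
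Because $\dot w_i=2\langle U_i,\dot U_i\rangle$, the last sum lies in $[0,\mathcal E]$. It follows that
$$\dot H\ge\min(1,2/p)\,\mathcal E\ge\mathcal E/p.$$
Using $dt/dp=2/p^2$, we obtain
$$p\,\|U'(p)\|_F^2\,dp=\frac{\mathcal E}{2p}\,dt\le\frac12\,dH .$$
Finally, $w_i\le1$ and $\sum_iw_i=d$ imply $-d\log(n/d)\le H\le0$. $\square$

### 3.2 Consequences for sampling

The first consequence bounds the size of a sample that oversamples each exponent $p$ by a factor $\beta(p)$.

**Lemma 1.** *For every non-increasing $\beta:[1,P]\to[0,\infty)$,*
$$\sum_i\sup_{p\in[1,P]}\beta(p)w_i(p)\le d\,\beta(1)+d\Big(\frac12\log\frac nd\int_1^P\frac{\beta(p)^2}{p}\,dp\Big)^{1/2}.$$

*Proof.* Monotonicity gives $\beta(p)w_i(p)\le\beta(1)w_i(1)+\int_1^P\beta\,(w_i')_+$. Since $\sum_iw_i'=0$,
$$\sum_i(w_i')_+=\frac12\sum_i|w_i'|\le\sum_i\|U_i\|_2\|U_i'\|_2\le\sqrt d\,\|U'\|_F .$$
Sum over $i$ and apply Cauchy–Schwarz and Theorem 1. $\square$

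The second consequence is that few exponents account for all the ways in which the loss can be spread over the rows. Write $\phi_i(p,z)=w_i(p)|\langle u_i(p),z\rangle|^p$.

**Lemma 2.** *For $\zeta\in(0,1]$ there is a set $G\subset[1,P]$ with $|G|\le Cd^{P/2+2}\sqrt{\log n}/\zeta$ and the following property. For each $p\in[1,P]$, some $p'\in G$ satisfies $\|\phi(p,z)-\phi(p',z)\|_1\le\zeta$ for all $z\in B_p$.*

*Proof.* Fix $z$ with $\|z\|_2\le\sqrt d$. Then $\phi_i(p,z)=\psi(U_i(p),p)$, where $\psi(v,p)=\|v\|_2^2\,|\langle v/\|v\|_2,z\rangle|^p$. The local Lipschitz constant of $\psi$ is at most $(2+P)d^{P/2}\|v\|_2$ in $v$, and at most $d^{(P+1)/2}\|v\|_2^2$ in $p$. Summing over the rows gives, for $p\le p'$,
$$\|\phi(p,z)-\phi(p',z)\|_1\le Cd^{(P+3)/2}\int_p^{p'}\big(1+\|U'\|_F\big).$$
By Theorem 1, the integral over $[1,P]$ is at most $C\sqrt{d\log n}$. Cut $[1,P]$ into pieces on which the right side is at most $\zeta$, and take one point from each. $\square$

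Lemma 2 keeps $z$ fixed. The corresponding model $x$ may change greatly between $p$ and $p'$.

We also need a chaining bound for a single exponent, with constants uniform in $p$ and no dependence on $n$.

**Lemma 3.** *Let $p\ge1$, and let weights $w_i\ge0$ and unit vectors $u_i$ satisfy (1). Let $\theta\in[0,1]^n$ and $q=2+\log(d+\|\theta\|_1)$. Suppose that a centered Gaussian process on $B_p$ has $X_0=0$ and*
$$\mathbb E(X_z-X_{z'})^2\le\max_i\theta_i|\langle u_i,z-z'\rangle|^{\min(p,2)}.$$
*Then $\mathbb E\sup_z|X_z|\le CR_p\,q^{3/2}$.*

The proof, in Appendix A, adapts the covering arguments of [4, 15, 16].

## 4 One-Shot Active Regression

In this section the exponent is revealed only after the last label has been read.

**Definition 1** (One-shot learner). *A one-shot learner receives $A$ and reads entries of $b$, possibly adaptively and at random. It then receives $p\in[1,2]$ and outputs $\hat x_p$ without reading further entries. It is $\varepsilon$-accurate if, for all $A$, $b$ and $p$, with probability at least $0.9$,*
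$$\|A\hat x_p-b\|_p\le(1+\varepsilon)\min_x\|Ax-b\|_p .$$

### 4.1 Label selection algorithm

For a sufficiently large absolute constant $C_0$, let
$$\beta(p)=\frac{C_0\log^3(2d/\varepsilon)}{\varepsilon\,(\varepsilon+p-1)} .$$
Algorithm 1 covers $[1,2]$ by a grid of spacing at most $\varepsilon/\log n$, a discretization also used in [2]. It draws a Lewis weight sample for every grid point. As in multi-objective sampling [8], all grid points use the same random numbers, so their samples overlap. Algorithm 2 fits the model. With $k=1$ it solves one weighted regression problem, and larger $k$ raises the success probability.

---
**Algorithm 1** SELECT LABELS

**Require:** $A$, $\varepsilon$, an odd integer $k$

1. Set $\ell\leftarrow\lceil\varepsilon^{-1}\log n\rceil$ and $\mathcal P\leftarrow\{1,1+1/\ell,\dots,2\}$.
2. For each $p\in\mathcal P$, compute $\tilde w(p)$ with $w(p)\le\tilde w(p)\le2w(p)$, and set $\pi_i(p)\leftarrow\min\{1,\beta(p)\tilde w_i(p)\}$.
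3. Draw independent uniform $\xi_{ij}\in[0,1]$ for $i\le n$ and $j\le k$.
4. Read $b_i$ if $\xi_{ij}\le\pi_i(p)$ for some $j$ and some $p\in\mathcal P$.

---
**Algorithm 2** FIT

**Require:** the output of Algorithm 1, an exponent $p$

1. Replace $p$ by the nearest point of $\mathcal P$.
2. For $j\le k$, let $L_j(x)\leftarrow\sum_{i:\,\xi_{ij}\le\pi_i(p)}|\langle a_i,x\rangle-b_i|^p/\pi_i(p)$.
3. **Return** a minimizer of $\operatorname{median}_j\,(L_j(x)-\min L_j)$.

---

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2]$. The expected number of labels read by Algorithm 1 is at most*
$$Ck\,d\log^3\frac{2d}{\varepsilon}\,\Big(\frac1{\varepsilon^2}+\frac{\sqrt{\log(n/d)}}{\varepsilon^{3/2}}\Big).$$
*For $k=1$, Algorithms 1 and 2 form a $3\varepsilon$-accurate one-shot learner. For $k\ge4\log((\ell+1)/\delta)$, with probability at least $1-\delta$ their outputs are $(1+3\varepsilon)$-approximations for all $p\in[1,2]$ at once.*

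The last guarantee allows $p$ to be chosen by inspecting the labels. The queries are non-adaptive, and the next theorem shows that adaptivity would save at most logarithmic factors in $d/\varepsilon$.

**Theorem 3.** *Let $\varepsilon\le1/200$ and $n\ge4d^2/\varepsilon^4$. On some input with $d$ columns and at most $n$ rows, every $\varepsilon$-accurate one-shot learner reads in expectation at least*
$$c\,d\,\Big(\frac1{\varepsilon^2}+\frac1{\varepsilon^{3/2}}\sqrt{\frac{\log n}{\log(1/\varepsilon)}}\Big)$$
*labels.*

The proof is in Appendix B. Up to logarithmic factors in $d/\varepsilon$, the whole interval $[1,2]$ thus costs no more than the single exponent $p=1$ as long as $\log n\le1/\varepsilon$. Beyond this threshold the cost grows as $\sqrt{\log n}$. Its dependence on the accuracy is then $\varepsilon^{-3/2}$, a rate that occurs for no fixed $p\in[1,2]$.

### 4.2 Analysis

We follow the localization strategy of [18], but must track the bounds as $p$ approaches $1$. Fix $p\in\mathcal P$ and a repetition $j$, and let $s_i=\mathbf 1[\xi_{ij}\le\pi_i]/\pi_i$. Define
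$$f_i(y)=|y-b_i|^p-|b_i|^p,\qquad Z(b,r)=\sup_{y=Ax,\ \|y\|_p\le r}\Big|\sum_i(s_i-1)f_i(y_i)\Big| .$$

**Lemma 4.** *Let $\kappa=\sqrt{\varepsilon(\varepsilon+p-1)}/400$. If $\|b\|_p\le1$ and $0<r\le4$, then $\mathbb EZ(b,r)\le2\kappa r$.*

*Proof.* Let $S=\{i:s_i>0,\ \pi_i<1\}$. Then $s_iw_i\le1/\beta$ on $S$, and $\mathbb E|S|\le2\beta d$. Put
$$F=\sup_{\|Ax\|_p\le1}\sum_is_i|\langle a_i,x\rangle|^p,\qquad T=F+\sum_is_i|b_i|^p .$$
Write $y_i=rw_i^{1/p}\langle u_i,z\rangle$ with $z\in B_p$. Rows with $\pi_i=1$ do not contribute to $Z$. By symmetrization, $\mathbb EZ\le C\,\mathbb E\sup_z|X_z|$, where $X_z=\sum_{i\in S}g_is_if_i(y_i)$ and the $g_i$ are independent standard Gaussians.

Condition on the sample. For two points $z,z'$, let $v_i=|y_i|+|y_i'|+|b_i|$. Then $|f_i(y_i)-f_i(y_i')|\le2|y_i-y_i'|v_i^{p-1}$, and hence
$$\mathbb E_g(X_z-X_{z'})^2\le\frac{4r^p}{\beta}\max_{i\in S}|\langle u_i,z-z'\rangle|^p\sum_is_i|y_i-y_i'|^{2-p}v_i^{2p-2}.$$
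In the $s$-weighted $\ell_p$ norm, $y-y'$ has norm at most $2rT^{1/p}$ and $v$ has norm at most $9T^{1/p}$. By Hölder's inequality, the last sum is at most $Cr^{2-p}T$.

Lemma 3 with $\theta=\mathbf 1_S$, followed by Cauchy–Schwarz, now gives
$$\mathbb EZ(b,r)\le Cr\Big(\frac{\mathbb E(2+\log(d+|S|))^3}{\beta}\Big)^{1/2}\sqrt{\mathbb ET}\le\kappa r\sqrt{\mathbb ET}.$$
The last step uses the concavity of $(2+\log x)^3$ on $[1,\infty)$ and holds once $C_0$ is large enough.

Taking $b=0$ and $r=1$ yields $\mathbb EF\le1+\kappa\sqrt{\mathbb EF}$, so $\mathbb EF\le3$. For general $b$ we therefore have $\mathbb ET\le4$. $\square$

*Proof of Theorem 2.* The expected number of labels is at most $2k\sum_i\sup_p\beta(p)w_i(p)$. The stated bound follows from Lemma 1 and $\int_1^2(\varepsilon+p-1)^{-2}dp\le1/\varepsilon$.

For the accuracy, fix $p\in\mathcal P$ and first suppose that the optimal loss is positive. After translating and scaling, $x=0$ is optimal and $\|b\|_p=1$. Let
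$$K=\{x:\|Ax-b\|_p^p\le1+\varepsilon\}.$$
For $x\in K$ and $y=Ax$, the triangle inequality gives $\|y\|_p\le3$. Uniform convexity with $u=b-y/2$ and $v=y/2$, where $\|u\|_p\ge1$, gives $(p-1)\|y\|_p^2\le6\varepsilon$. Together,
$$\|y\|_p\le r:=\sqrt{15\varepsilon/(\varepsilon+p-1)}\le4 .$$
Call repetition $j$ *good* if $Z(b,r)\le\varepsilon/4$. Since $2\kappa r\le\varepsilon/40$, Lemma 4 and Markov's inequality show that this has probability at least $0.9$.

For a good $j$, the convex function $L_j(x)-L_j(0)$ is at least $-\varepsilon/4$ on $K$ and at least $3\varepsilon/4$ on the boundary of $K$. By convexity it is at least $3\varepsilon/4$ outside $K$. Thus $L_j-\min L_j$ is at most $\varepsilon/4$ at the origin and at least $3\varepsilon/4$ outside $K$. If most repetitions are good, the median has the same two properties, and the output lies in $K$.

If the optimal loss is zero, translate so that $b=0$ and call $j$ good if $Z(0,1)<1$. This again has probability at least $0.9$. A good $L_j$ vanishes only at the origin, so a good majority makes the output exact.

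By Hoeffding's inequality, a good majority fails to occur with probability at most $e^{-0.32k}$. A union bound over $\mathcal P$ gives the simultaneous guarantee on the grid.

Finally, $\|v\|_{p'}\le\|v\|_p\le n^{1/p-1/p'}\|v\|_{p'}$ for $p\le p'$. Rounding the exponent therefore multiplies the approximation factor by at most $e^\varepsilon$, and $(1+\varepsilon)e^\varepsilon\le1+3\varepsilon$. $\square$

## 5 One-Shot Coresets for $\ell_p$ Regression

We now ask for one set of weights that preserves the loss of every model at every exponent. The labels are known here, so we treat $b$ as one more column of $A$.

**Definition 2** (One-shot regression coreset). *A vector $s\in\mathbb R_{\ge0}^n$ is an $\varepsilon$-coreset of $A$ for $[1,P]$ if, for all $x\in\mathbb R^d$ and $p\in[1,P]$,*
$$\Big|\sum_is_i|\langle a_i,x\rangle|^p-\|Ax\|_p^p\Big|\le\varepsilon\|Ax\|_p^p .$$
*Its size is the number of nonzero entries.*

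### 5.1 Coreset construction algorithm

A union bound over the exponents would cost a factor of $\log\log n$. We avoid it by removing rows with partial colorings, a method applied to spectral sparsification in [20].

The weights $s_i$ remain integers, so they describe a matrix with $s_i$ copies of $a_i$. By uniqueness, all copies of a row have the same Lewis weight, and hence the same vector $u_i$. In this section $w_i(p)$ denotes their total Lewis weight. Identity (1) and Lemmas 1 and 2 remain valid, with $\sum_is_i$ in place of $n$.

---
**Algorithm 3** CORESET FOR ALL EXPONENTS

**Require:** $A$, $P$, a target size $m^*$

1. Set $s\leftarrow(1,\dots,1)$.
2. **While** $s$ has $m>m^*$ nonzero entries:
   - Let $S$ be the $\lceil m/2\rceil$ remaining rows with the smallest $\max_{p\in[1,P]}w_i(p)$.
   - Take $\chi\in\{-1,0,1\}^S$ from Lemma 6.
   - Set $s_i\leftarrow(1+\chi_i)s_i$ for $i\in S$.
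3. **Return** $s$.

---

**Theorem 4.** *For $P>1$ and $\varepsilon\in(0,1/2]$, every $A\in\mathbb R^{n\times d}$ has an $\varepsilon$-coreset for $[1,P]$ of size at most*
$$C\,\frac{d^{\max(1,P/2)}}{\varepsilon^2}\,\log^3\frac{2d}\varepsilon\,\sqrt{\log n}.$$

For $P=2$, this replaces the factor $\log n\,(\log\log n)^3$ obtained from [15] by $\sqrt{\log n}$. No further improvement in $n$ is possible.

**Theorem 5.** *Let $P>1$ and $n\ge d^{\max(4,P)}$. There are matrices with $d$ columns and at most $n$ rows for which every $\varepsilon$-coreset for $[1,P]$ has size at least*

*(a) $c\,d^{\max(1,P/2)}\sqrt{\log n/\log(2d)}$, if $\varepsilon\le1/2$;*

*(b) $c\,d\,\varepsilon^{-2}\sqrt{\log n/\log(1/\varepsilon)}$, if $d^{-1/2}\le\varepsilon\le1/30$.*

Up to powers of $\log(d/\varepsilon)$, Theorem 4 is thus optimal in $d$ and $n$ for every $P$. For $P\le2$ it is optimal in all three parameters in the range of (b). The proof is in Appendix C.

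### 5.2 Analysis

We use the following form of the partial coloring lemma of Giannopoulos [12].

**Lemma 5.** *If $K\subseteq\mathbb R^k$ is closed, symmetric and convex with $\gamma(K)\ge e^{-k/5}$, then $2K$ contains a vector in $\{-1,0,1\}^k$ with at least $k/20$ entries equal to $-1$.*

*Proof.* By symmetry, $\gamma(K+\sigma/2)\ge e^{-k/8}\gamma(K)$ for every $\sigma\in\{\pm1\}^k$. Some point therefore lies in at least $2^ke^{-k/8-k/5}>e^{k/3}$ of these translates. A Hamming ball of radius $k/10$ has fewer than $e^{k/3}$ elements. Hence two of these translates have signs $\sigma,\sigma'$ that differ in more than $k/10$ places. Both vectors $\pm(\sigma-\sigma')/2$ lie in $2K$, and one of them has enough negative entries. $\square$

Let $D=d^{\max(0,P/2-1)}$, so that $R_p^p\le D$ for $p\le P$. By Lemma 1 with $\beta=1$, we can fix $\Lambda=C\sqrt{\log n}$ such that $\sum_i\max_pw_i(p)\le d\Lambda$ whenever $\sum_is_i\le n^{30}$.

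**Lemma 6.** *Suppose that $\sum_is_i\le n^{30}$, that the $m$ remaining rows span $\mathbb R^d$, and that $\tau:=2d\Lambda/m\le1$. Then some $\chi\in\{-1,0,1\}^S$ has at least $m/40$ entries equal to $-1$ and satisfies, for all $x$ and all $p\in[1,P]$,*
$$\Big|\sum_{i\in S}\chi_is_i|\langle a_i,x\rangle|^p\Big|\le C\sqrt{\tau D}\,\log^{3/2}\frac{2d}\tau\;\sum_is_i|\langle a_i,x\rangle|^p .$$

*Proof.* By the choice of $S$, we have $w_i(p)\le\tau$ for all $i\in S$ and $p\in[1,P]$. In Lewis coordinates, $s_i|\langle a_i,x\rangle|^p=\phi_i(p,z)$. By homogeneity, it suffices to bound the seminorms
$$\operatorname{disc}_p(\chi)=\sup_{z\in B_p}\Big|\sum_{i\in S}\chi_i\phi_i(p,z)\Big| .$$

First fix $p$. Let $\phi=\phi(p,z)$ and $\bar\phi=\phi(p,z')$ with $z,z'\in B_p$. Since $\sum_i(\phi_i^{1/2}+\bar\phi_i^{1/2})^2\le4$,
$$\sum_{i\in S}(\phi_i-\bar\phi_i)^2\le4\max_{i\in S}\big(\phi_i^{1/2}-\bar\phi_i^{1/2}\big)^2\le C\tau R_p^{p-2}\max_{i\in S}\frac{w_i}\tau|\langle u_i,z-z'\rangle|^{\min(p,2)}.$$
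The second step uses the subadditivity of $t^{p/2}$ for $p\le2$ and the mean value theorem for $p>2$. Apply Lemma 3 with $\theta_i=w_i/\tau$ on $S$ and $\theta_i=0$ elsewhere. For a standard Gaussian $g\in\mathbb R^S$ this gives
$$\mathbb E\operatorname{disc}_p(g)\le C\sqrt{\tau D}\log^{3/2}(2d/\tau).$$
Moreover, $\operatorname{disc}_p$ is $\sqrt{\tau D}$-Lipschitz, because $\phi_i\le\tau D$ on $S$ and $\sum_i\phi_i\le1$.

Now take $G$ from Lemma 2 with $\zeta=\tau$, so that $|G|\le Cd^{P/2+1}m$. Let $\eta=C\sqrt{\tau D}\log^{3/2}(2d/\tau)$ with a large enough constant. Since $|G|/m$ is at most polynomial in $d$, Gaussian concentration gives
$$\Pr[\operatorname{disc}_p(g)>\eta]\le\delta_0:=\min\{1/2,\ m/(20|G|)\}.$$
By the Gaussian correlation inequality, the set $K=\bigcap_{p\in G}\{\operatorname{disc}_p\le\eta\}$ satisfies
$$\gamma(K)\ge(1-\delta_0)^{|G|}\ge e^{-m/10}\ge e^{-|S|/5}.$$
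Lemma 5 provides $\chi\in2K$ with at least $m/40$ entries equal to $-1$.

Finally, take any $p\in[1,P]$ and $z\in B_p$, and let $p'\in G$ be as in Lemma 2. Then $\|\phi(p',z)\|_1\le2$. Hence $\operatorname{disc}_p(\chi)\le\tau+2\operatorname{disc}_{p'}(\chi)\le\tau+4\eta$. $\square$

*Proof of Theorem 4.* Run Algorithm 3 with $m^*=C_1dD\Lambda\,\varepsilon^{-2}\log^3(2d/\varepsilon)$, where $C_1$ is large. Each round multiplies $m$ by at most $39/40$ and $\sum_is_i$ by at most $2$. Thus $\sum_is_i\le n\,2^{40\log n}\le n^{30}$ at the start of every round.

The values of $\tau$ grow at least geometrically and never exceed $\tau^*=2d\Lambda/m^*\le1$. The relative errors of all rounds therefore sum to at most
$$C\sqrt{\tau^*D}\,\log^{3/2}\frac{2d}{\tau^*}\le C\varepsilon\,\frac{\log^{3/2}C_1}{\sqrt{C_1}}\le\frac\varepsilon2 .$$
In particular, no round lowers the rank, so Lemma 6 applies throughout. The total distortion lies in $[1-\varepsilon/2,\,e^{\varepsilon/2}]\subset[1-\varepsilon,1+\varepsilon]$. $\square$

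## 6 Conclusion

We have determined, up to logarithmic factors in $d/\varepsilon$, how many labels $\ell_p$ regression needs when $p\in[1,2]$ is chosen after the labels are read. We have also shown that coresets for an interval of exponents grow exactly as $\sqrt{\log n}$ in the worst case. Both upper bounds rest on the energy inequality for Lewis bases. Our coreset proof uses a non-constructive coloring step, and we do not claim an efficient algorithm for that bound. We also leave open the optimal dependence on $\varepsilon$ when $P>2$.

## A Proof of Lemma 3

*Proof.* Write $R=R_p$ and $\bar p=\min(p,2)$, and define the norm
$$\|z\|_*=\Big(\sum_i(w_i+\theta_i)|\langle u_i,z\rangle|^q\Big)^{1/q}.$$
The choice of $q$ gives $\|z\|_*\le e\|z\|_2$ and $\mathbb E\|g\|_*\le e\sqrt q$. Since $\theta_i^{1/\bar p}\le\theta_i^{1/q}$, the canonical distance of the process is at most $\|z-z'\|_*^{\bar p/2}$.

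Let $N(t)$ be the least number of sets of $\|\cdot\|_*$-diameter at most $t$ that cover $B_p$. Then $N(t)=1$ for $t\ge2eR$, and comparing volumes gives $\log N(t)\le d\log(1+4eR/t)$. We claim that also
$$\log N(t)\le CqR^2t^{-\bar p}. \tag{3}$$
For $p\ge2$, this is the dual Sudakov inequality.

For $p<2$ we have $R=1$. Let $t\le2e$, and take $z,z'\in B_p$ with $\|z-z'\|_*\le2t$. Put $\Delta_i=|\langle u_i,z-z'\rangle|$. Splitting the rows according to whether $\Delta_i\le2t$ gives
$$\|z-z'\|_2^2=\sum_iw_i\Delta_i^2\le(2t)^{2-p}\sum_iw_i\Delta_i^p+(2t)^{2-q}\sum_iw_i\Delta_i^q\le4(2t)^{2-p}+4t^2\le Ct^{2-p}.$$
Each piece of $B_p$ at scale $2t$ thus lies in a Euclidean ball of radius $Ct^{1-p/2}$. The dual Sudakov inequality gives $\log N(t)\le\log N(2t)+Cqt^{-p}$. Summing over dyadic scales proves (3).

The metric entropy of the process at radius $\rho$ is therefore at most
$$\min\big\{CqR^2/\rho^2,\ d\log\big(1+4e(R/\rho)^{2/\bar p}\big)\big\},$$
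and it vanishes for $\rho\ge2eR$. In Dudley's integral, use the second bound below $R/\sqrt d$ and the first above it. The result is at most
$$CR\sqrt{\log(2d)}+CR\sqrt q\,\log(2e\sqrt d)\le CRq^{3/2}.\qquad\square$$

## B Proof of Theorem 3

Both lower bounds use groups of rows at different scales, each of which dominates the loss at its own exponent.

**Lemma 7.** *Let $[Q-\omega,Q]\subseteq[1,P]$ with $\omega>0$, let $\zeta\in(0,1/2]$, and let $M\ge1$. There are an integer*
$$m\ge\max\Big\{1,\ c\sqrt{\omega\log M/\log(1/\zeta)}\Big\},$$
*exponents $p_1,\dots,p_m\in[Q-\omega,Q]$, scales $\alpha_j>0$, and positive integers $n_j$ with $\sum_jn_j\le M$, such that for every $j$,*
$$\sum_{k\ne j}n_k\alpha_k^{p_j}\le\zeta\,n_j\alpha_j^{p_j}. \tag{4}$$

*Proof.* For a given $m$, let $h=\omega/m$ and $\lambda=2\log(8/\zeta)/h$. Set
$$p_j=Q-jh,\qquad\alpha_j=e^{-\lambda j},\qquad n_j=\big\lceil e^{\lambda(Qj-hj^2/2)}\big\rceil .$$
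Without the rounding, $\log(n_k\alpha_k^{p_j})$ equals $\lambda h(j^2-(k-j)^2)/2$. Rounding increases each $n_k$ by a factor of at most $2$. The $k$-th term on the left of (4) is therefore at most $2(\zeta/8)^{(k-j)^2}n_j\alpha_j^{p_j}$, and (4) follows by summation.

Moreover, $\sum_jn_j\le2me^{\lambda Qm}\le\exp(Cm^2\log(1/\zeta)/\omega)$. Take the largest $m$ for which the last expression is at most $M$. If there is none, take $m=n_1=\alpha_1=1$ and $p_1=Q$. $\square$

*Proof of Theorem 3.* We place the biased-coin instance of [6, 19] at every scale. Let $N=\lceil\varepsilon^{-2}\rceil$. Apply Lemma 7 with $P=2$, $Q=1+\varepsilon$, $\omega=\zeta=\varepsilon$ and $M=n/(dN)\ge\sqrt n$.

Let $\rho=100\varepsilon\le1/2$, and draw independent uniform signs $\sigma_{jl}$ for $j\le m$ and $l\le d$. Group $(j,l)$ consists of $Nn_j$ rows equal to $\alpha_je_l$. Their labels are $\alpha_j$ times independent signs of mean $\rho\sigma_{jl}$. Let $\mu_{jl}$ be the empirical mean of these signs, so that $\mathbb E|\mu_{jl}-\rho\sigma_{jl}|\le\varepsilon$.

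Fix $j$ and let $p=p_j$. Normalize the objective as $L(x)=\|Ax-b\|_p/(dNn_j\alpha_j^p)^{1/p}$. By Markov's inequality, with probability at least $0.8$ both the learner succeeds at $p$ and $\frac1d\sum_l|\mu_{jl}-\rho\sigma_{jl}|\le10\varepsilon$. We work on this event.

At $x=(\sigma_{jl})_l$, every residual at scale $k$ has magnitude $0$ or $2\alpha_k$. By (4) and $p\le1+\varepsilon$,
$$\min L\le2^{1-1/p}(1-\rho+12\varepsilon)^{1/p}\le1-\rho+14\varepsilon .$$
Hence $L(\hat x_p)\le1-\rho+15\varepsilon$.

Let $t_{jl}$ be the $l$-th coordinate of $\hat x_p$, clipped to $[-1,1]$. Clipping does not increase any residual. Keeping only scale $j$ and applying Jensen's inequality gives
$$L(\hat x_p)\ge\frac1d\sum_l(1-\mu_{jl}t_{jl})\ge1-10\varepsilon-\frac\rho d\sum_l\sigma_{jl}t_{jl}.$$
So $\frac1d\sum_l\sigma_{jl}t_{jl}\ge3/4$ on our event. This average is always at least $-1$. Taking expectations and averaging over $j$,
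$$\frac1{md}\sum_{j,l}\mathbb E[\sigma_{jl}t_{jl}]\ge0.4. \tag{5}$$

Let $T_{jl}$ be the number of labels read in group $(j,l)$. It does not depend on the exponent revealed later. Let $\mathbb P_\pm$ be the joint laws of the learner's random bits and observations given $\sigma_{jl}=\pm1$. Then $\mathbb E[\sigma_{jl}t_{jl}]\le\mathrm{TV}(\mathbb P_+,\mathbb P_-)$.

The two laws of one label in this group have relative entropy $\rho\log\frac{1+\rho}{1-\rho}\le3\rho^2$. Conditioning on the other signs and using the chain rule and convexity gives $\mathrm{KL}(\mathbb P_\pm\|\mathbb P_\mp)\le3\rho^2\,\mathbb E_\pm T_{jl}$. Pinsker's inequality, averaged over the two directions, yields $\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le\frac32\rho^2\,\mathbb ET_{jl}$.

Together with (5) and Cauchy–Schwarz, this shows that $\sum_{j,l}\mathbb ET_{jl}\ge md/(10\rho^2)$. Some fixed $b$ attains this bound, and the theorem follows from the lower bound on $m$. $\square$

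## C Proof of Theorem 5

*Proof.* We first give a reduction common to both parts. Let $V$ be a matrix with $d$ columns and at most $\sqrt n$ rows. Let $\mathcal X$ be a set of vectors such that every nonzero entry of $Vx$, for $x\in\mathcal X$, has magnitude in $[1/\rho,1]$. Choose $\omega\in(0,P-1]$ with $\rho^\omega\le2$. Apply Lemma 7 with $Q=P$, $\zeta=\varepsilon/16$ and $M=\sqrt n$. Let $A$ consist of $n_j$ copies of $\alpha_jV$ for each $j\le m$.

Fix an $\varepsilon$-coreset of $A$ and $x\in\mathcal X$. Put $F_p=\|Vx\|_p^p$. Let $F_p^k$ be the contribution of scale $k$ to the coreset loss, divided by $n_k\alpha_k^p$. It is a weighted sum of the terms of $F_p$, with weights that do not depend on $x$ or $p$.

The guarantee at $p_k$ and (4) give $F^k_{p_k}\le(1+\varepsilon)(1+\zeta)F_{p_k}\le2F_{p_k}$. Moving the exponent within $[P-\omega,P]$ changes each term by a factor of at most $2$, so $F^k_{p_j}\le8F_{p_j}$ for all $j$ and $k$. The guarantee at $p_j$ now gives $F^j_{p_j}\ge(1-\varepsilon-8\zeta)F_{p_j}$. Altogether,
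$$|F^j_{p_j}-F_{p_j}|\le\tfrac32\varepsilon F_{p_j}\qquad\text{for all }j\text{ and all }x\in\mathcal X. \tag{6}$$
It remains to choose $V$ so that (6) forces many rows at each of the $m$ scales.

*Part (a).* It suffices to take $\varepsilon=1/2$. Let $\mathcal X$ be the set of rows of $V$. If $P\le2$, or if $d$ is bounded in terms of $P$, take $V=I_d$, $\rho=1$ and $\omega=P-1$. Then (6) requires all $d$ rows at each scale.

Otherwise, let $r=\lceil P\rceil$, and choose a prime $\rho\in[\sqrt d/2,\sqrt d]$. As in [10], consider the indicator vectors in $\mathbb R^{\rho^2}$ of the graphs of the $\rho^r$ polynomials of degree less than $r$ over $\mathbb F_\rho$, scaled to unit length. Inner products of distinct vectors lie in $\{0,1/\rho,\dots,(r-1)/\rho\}$. Let $V$ consist of $\lfloor(\rho/r)^P/40\rfloor\ge cd^{P/2}$ of these vectors, padded with zero columns, and let $\omega=\log2/\log\rho$.

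When $x$ is a row of $V$, that row contributes $1$ to $F_{p_j}$, and all other rows together contribute at most $1/20$. By (6), every weight in $F^j_{p_j}$ is at most $2$. If some row had weight zero, then at that row $F^j_{p_j}\le1/10<F_{p_j}/4$, contradicting (6). Every row of $V$ is therefore needed at every scale, and $m\ge c\sqrt{\log n/\log(2d)}$.

*Part (b).* We use the fact that cut sparsifiers need $\Omega(d/\varepsilon^2)$ edges [1], and prove the case that we require. Let $k=\lfloor(30\varepsilon)^{-2}\rfloor$. Let $V$ be the signed edge–vertex incidence matrix of $\lfloor d/(2k)\rfloor$ disjoint copies of $K_{k,k}$, padded with zero columns. Take $\mathcal X=\{0,1\}^d$, $\rho=1$ and $\omega=P-1$. Then (6) says that the weights at each scale preserve all cuts within a factor $1\pm\frac32\varepsilon$.

Fix a scale and a copy of $K_{k,k}$. Let $E$ be the $k\times k$ matrix of edge weights minus one. For vertex sets $X$ and $Y$ on opposite sides, twice the weight between them equals $\operatorname{cut}(X)+\operatorname{cut}(Y)-\operatorname{cut}(X\cup Y)$. Hence $|\mathbf 1_X^\top E\mathbf 1_Y|\le\frac94\varepsilon k^2$, and so $\|E\sigma\|_1\le9\varepsilon k^2$ for every sign vector $\sigma$.

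Suppose that at least half of the edges have weight zero, and let $z_i\le k$ count those in row $i$ of $E$. For uniformly random $\sigma$, Khintchine's inequality gives
$$\mathbb E\|E\sigma\|_1\ge\sum_i\sqrt{z_i/2}\ge\frac{\sum_iz_i}{\sqrt{2k}}\ge\frac{k^{3/2}}{2\sqrt2}>9\varepsilon k^2,$$
a contradiction. Each scale therefore keeps at least $\lfloor d/(2k)\rfloor k^2/2\ge cd/\varepsilon^2$ rows, and $m\ge c\sqrt{\log n/\log(1/\varepsilon)}$. $\square$
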